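\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\piout}{\pi_{\mathrm{out}}}
\newcommand{\ERM}{\mathsf{ERM}_\Pi}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{From Log-Barriers to Counting: A Short Proof of the\\
PAC Bound for Contextual Semi-Bandits with Sparse Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
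We give a short, self-contained proof of the PAC guarantee of
\citet{erez2025} for contextual combinatorial semi-bandits, where a learner
selects $m$ out of $K$ actions and the rewards in each round sum to at most
$s$. For a finite policy class $\Pi$, a greedy algorithm finds an
$\eps$-optimal policy with probability $1-\delta$ using
$O\big(((K/m)^5+s\min\{s,m\}/\eps^2)\log(|\Pi|/\delta)\big)$ samples and
$\lceil (K/m)^2\rceil+1$ calls to an ERM oracle. Both bounds improve on the
original ones. The proof consists of a comparison between two harmonic sums
and two applications of an elementary tail bound for i.i.d.\ variables. It
uses no convex optimization, Rademacher complexity, regret bounds or
martingales.
\end{abstract}

\section{Introduction}

A learner in a contextual combinatorial semi-bandit (CCSB) sees a context,
selects $m$ out of $K$ actions, and is told the reward of each selected
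action and of no other. In the PAC version of the problem, its goal is to
identify a nearly best member of a finite class $\Pi$ of selection policies.
Often only a few actions are rewarding at any one time: a shopper buys few
items from a large catalogue, and an image has few correct labels. This is
modeled by assuming that the rewards in each round sum to at most $s$.

\citet{erez2025}, extending the work of \citet{erez2024} on single-label
classification, showed that sparsity removes $K$ from the leading term of the
sample complexity. Their main theorem (Theorem~1 there) finds an
$\eps$-optimal policy in $\Pi$, with probability at least $1-\delta$, using
\begin{equation}\label{eq:target}
  O\left(\left(\frac{K^9}{m^8}+\frac{sm}{\eps^2}\right)
  \log\frac{|\Pi|}{\delta}\right)\text{ samples}
  \qquad\text{and}\qquad
  O\big((K/m)^5\big)\text{ ERM calls.}
\end{equation}
The work lies in finding one way of exploring under which the reward
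estimates of all policies have small variance. They minimize an empirical
log-barrier by the Frank--Wolfe method. They then pass to the population
objective through Rademacher complexity and the vector-contraction theorem of
\citet{foster2019}, and turn its suboptimality into a variance bound by an
inequality of self-concordance type.

The simplest later argument we know of, and the one closest to ours, is due
to \citet{erez2026}. They run Hedge over $\Pi$, with each reward divided by a
smoothed count of the earlier policies that select its action. Their analysis
combines a harmonic sum with a multiplicative regret bound and
Freedman-type martingale inequalities. It gives the sample complexity
$\widetilde O\big(\min\{s,m\}(s/\eps^2+K/(m\eps))\log(|\Pi|/\delta)\big)$,
whose lower-order term is much better than that of \eqref{eq:target} and
better than ours. However, it does not yield \eqref{eq:target}. The harmonic
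sum leaves an extra logarithm in the leading term, and the algorithm needs to
sample from exponential weights over $\Pi$ in addition to calling the oracle.

This raises the question: \emph{can the whole guarantee \eqref{eq:target} be
obtained from the harmonic sum, with neither convex optimization nor online
learning?} We show that it can.

\subsection{Summary of Contributions}

\begin{itemize}
\item We prove \eqref{eq:target} with $K^9/m^8$ reduced to $(K/m)^5$, with
$sm$ reduced to $s\min\{s,m\}$, and with $O((K/m)^2)$ oracle calls. The
complete proof is in Section~\ref{sec:analysis} and relies on no cited
result.

\item The original theorem is stated for a particular Frank--Wolfe algorithm,
whereas ours is greedy. Appendix~\ref{app:fw}, which the main proof does not
use, gives a short proof of \eqref{eq:target} for the original algorithm as
well. There we have to enlarge a lower-order term in the stated length of its
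second phase. We show that the stated length is insufficient, and that the
correction leaves \eqref{eq:target} unchanged.
\end{itemize}

The idea is as follows. Write $\kappa=K/m$. Start with weight $\kappa$ on
uniform exploration and add policies one at a time, each with weight one.
Whichever policies are added, the variance proxies of the successive
newcomers, weighted by $1/(\kappa+t)$, sum to at most $s$ times a harmonic
number. The weights $1/(\kappa+t)$ also form a harmonic sum, and after
$\kappa^2$ steps the two sums agree up to a constant factor. The logarithms
cancel, so some newcomer has proxy $O(s)$. If we always add the policy with
the largest proxy, then at that step \emph{every} policy has proxy $O(s)$.
Since each mixture is described by a short list of policies, a union bound
lets us work with estimated proxies.

The two-phase design, the variance proxy and the analysis of the second phase
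follow \citet{erez2024} and \citet{erez2025}. The harmonic bound on inverse
counts and the factor $s\min\{s,m\}$ appear in \citet{erez2026}, who build on
\citet{cohen2025}. Our contribution is to select the best prefix of a greedy
sequence and to analyze it through the second harmonic sum. This removes both
the online learner and the extra logarithm.

\subsection{Additional Related Work}

\paragraph{Low-variance exploration.}
Distributions over policies that control all variances at once go back to
\citet{dudik2011}. \citet{agarwal2014} construct them by repeatedly asking an
oracle for a policy that violates a variance constraint, and bound the number
of steps with a logarithmic potential. \citet{krishnamurthy2016} extend this
to semi-bandits. The deviation bounds in this line of work already use a
union bound over mixtures of few policies.

\paragraph{Greedy designs.}
Adding the point of largest variance to an equally weighted design is the
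classical method of \citet{wynn1970} for $D$-optimal experiments. Policy
covers in reinforcement learning are grown in a similar way
\citep{agarwal2020}.

\section{Problem Setup}

Let $\calX$ be a context space, let $\calA$ be the family of $m$-element
subsets of $[K]$, and let $\Pi$ be a finite class of maps $\calX\to\calA$
with $|\Pi|\ge2$. In each round a fresh pair $(x,r)$ is drawn from an unknown
distribution $\calD$ on $\calX\times[0,1]^K$. The learner sees $x$, selects
$a\in\calA$, and observes $r(y)$ for $y\in a$. We assume that $\|r\|_1\le s$
always holds, for a known $s>0$.

\paragraph{PAC setting.}
The value of a policy is $r_\calD(\pi)=\E\sum_{y\in\pi(x)}r(y)$, and $\pi$ is
\emph{$\eps$-optimal} if
$r_\calD(\pi)\ge\max_{\pi'\in\Pi}r_\calD(\pi')-\eps$. Given $\eps>0$ and
$\delta\in(0,1)$, the learner must return an $\eps$-optimal member of $\Pi$
with probability at least $1-\delta$. Throughout, we write
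\[
  \kappa=K/m\ge1,\qquad \sigma=\min\{s,m\},\qquad
  \Lambda=\ln(8|\Pi|/\delta).
\]
Note that $\sum_{y\in a}r(y)\le\sigma$ for every $a\in\calA$.

\paragraph{ERM oracle.}
On input pairs $(x_i,\hat r_i)\in\calX\times\mathbb{R}_+^K$, the oracle
$\ERM$ returns a policy $\pi\in\Pi$ that maximizes
$\sum_i\sum_{y\in\pi(x_i)}\hat r_i(y)$.

\paragraph{Exploration rules.}
A \emph{rule} $Q$ is a randomized way of selecting $a\in\calA$ given $x$. We
write $Q(x,y)$ for the probability that $y\in a$. The \emph{uniform rule}
draws $a$ uniformly from $\calA$, and so selects each action with probability
$1/\kappa$.

\section{Main Result: Agnostic PAC Setting}

Our procedure is Algorithm~\ref{alg:greedy}, and its guarantee is the
following.

\begin{theorem}\label{thm:main}
Let $T=\lceil\kappa^2\rceil$, $N_1=\lceil4\kappa^3T\Lambda\rceil$ and
$N_2=\lceil(8\sigma\kappa^2/\eps+256\,s\sigma/\eps^2)\Lambda\rceil$. With
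probability at least $1-\delta$, the policy $\piout\in\Pi$ returned by
Algorithm~\ref{alg:greedy} is $\eps$-optimal. The algorithm makes $T+1$ calls
to $\ERM$, and its number of samples is
\[
  N_1+N_2=O\left(\left(\frac{K^5}{m^5}+\frac{s\min\{s,m\}}{\eps^2}\right)
  \log\frac{|\Pi|}{\delta}\right).
\]
\end{theorem}

This implies \eqref{eq:target} for all values of the parameters. For
single-label classification ($s=m=1$) the additive term is $K^5$, which also
improves on the $K^7$ that \citet{erez2025} obtain by a separate argument.

Given a list $\ell=(\pi_1,\dots,\pi_t)$ of $t\ge0$ policies, with repetitions
allowed, define a rule $Q_\ell$ as follows. With probability
$\kappa/(\kappa+t)$ it follows the uniform rule, and for each $j$ it follows
$\pi_j$ with probability $1/(\kappa+t)$. Thus
\begin{equation}\label{eq:rule}
  Q_\ell(x,y)=\frac{1+\#\{j\le t: y\in\pi_j(x)\}}{\kappa+t}.
\end{equation}
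The \emph{variance proxy} of a policy $\pi$ under a rule $Q$, and its
estimate from $N_1$ rounds $(x_i,r_i,a_i)$ played with the uniform rule, are
\[
  V(Q,\pi)=\E\sum_{y\in\pi(x)}\frac{r(y)}{Q(x,y)},
  \qquad
  \hV(Q,\pi)=\frac{\kappa}{N_1}\sum_{i=1}^{N_1}
  \sum_{y\in\pi(x_i)\cap a_i}\frac{r_i(y)}{Q(x_i,y)}.
\]
Each maximization over $\Pi$ in the algorithm is one call to $\ERM$, on the
observed vectors $\hat r_i(y)=\ind{y\in a_i}\,r_i(y)/Q(x_i,y)$ for the
relevant rule $Q$.

\begin{algorithm}[ht]
\caption{Greedy exploration with the best prefix}
\label{alg:greedy}
\begin{algorithmic}
\STATE Parameters: $N_1,N_2,T$.
\STATE \textbf{Phase 1:} Play the uniform rule for $N_1$ rounds; these define
$\hV$.
\FOR{$t=0,\dots,T-1$}
  \STATE Let $Q_t=Q_{(\pi_1,\dots,\pi_t)}$ and choose
  $\pi_{t+1}\in\argmax_{\pi\in\Pi}\hV(Q_t,\pi)$.
\ENDFOR
\STATE Choose $\tau\in\argmin_{0\le t<T}\hV(Q_t,\pi_{t+1})$ and set
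$Q=Q_\tau$.
\STATE \textbf{Phase 2:} Play $Q$ for $N_2$ new rounds $(x_i,r_i,a_i)$ and
return
\[
  \piout\in\argmax_{\pi\in\Pi}\ \sum_{i=1}^{N_2}
  \sum_{y\in\pi(x_i)\cap a_i}\frac{r_i(y)}{Q(x_i,y)}.
\]
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}\label{sec:analysis}

\paragraph{Two harmonic sums.}
The key lemma holds for every sequence of policies, however it was chosen.

\begin{lemma}\label{lem:harmonic}
Let $T=\lceil\kappa^2\rceil$, let $\pi_1,\dots,\pi_T\in\Pi$, and put
$Q_t=Q_{(\pi_1,\dots,\pi_t)}$. Then $V(Q_t,\pi_{t+1})\le4s$ for some
$0\le t<T$.
\end{lemma}

\begin{proof}
Fix $(x,y)$. By \eqref{eq:rule}, the $k$-th nonzero term of the sum
\[
  \sum_{t=0}^{T-1}\frac{\ind{y\in\pi_{t+1}(x)}}{(\kappa+t)\,Q_t(x,y)}
\]
equals $1/k$. The sum is therefore at most $1+\ln T\le4\ln(1+\kappa)$, where
we used $T\le(1+\kappa)^2$ and $1\le2\ln(1+\kappa)$. Multiplying by $r(y)$,
summing over $y$ and taking expectations gives
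\[
  \sum_{t=0}^{T-1}\frac{V(Q_t,\pi_{t+1})}{\kappa+t}
  \le 4s\ln(1+\kappa)
  \le 4s\ln\frac{\kappa+T}{\kappa}
  \le \sum_{t=0}^{T-1}\frac{4s}{\kappa+t}.
\]
Hence some term on the left is at most the corresponding term on the right.
\end{proof}

\paragraph{Concentration.}
Both phases use the same standard form of Bernstein's inequality.

\begin{lemma}\label{lem:tail}
Let $z_1,\dots,z_N$ be i.i.d., let $\calF$ be a finite family of functions
with values in $[0,b]$, and fix $0<\theta\le1/b$. Write
$\bar f=\frac1N\sum_i f(z_i)$ and $\lambda=\ln(4|\calF|/\delta)$. With
probability at least $1-\delta/2$,
\[
  |\bar f-\E f|\le\theta\,\E f^2+\frac{\lambda}{\theta N}
  \qquad\text{for all }f\in\calF.
\]
For $\theta=1/(2b)$, the right-hand side is at most
$\frac12\E f+2b\lambda/N$.
\end{lemma}

\begin{proof}
Since $e^u\le1+u+u^2$ for $|u|\le1$, we have
$\E e^{\pm\theta f}\le\exp(\pm\theta\E f+\theta^2\E f^2)$. By independence,
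$\exp(\pm\theta N(\bar f-\E f)-\theta^2N\E f^2)$ has mean at most $1$. By
Markov's inequality it exceeds $e^\lambda$ with probability at most
$\delta/(4|\calF|)$. Take a union bound over $f$ and the two signs. The last
claim follows from $\E f^2\le b\,\E f$.
\end{proof}

\paragraph{Initial exploration.}
We apply Lemma~\ref{lem:tail} to all short lists at once, so it does not
matter that the algorithm's list depends on the data.

\begin{lemma}\label{lem:phase1}
Let $T$ and $N_1$ be as in Theorem~\ref{thm:main}. With probability at least
$1-\delta/2$, we have $V(Q_\tau,\pi)\le16s$ for all $\pi\in\Pi$.
\end{lemma}

\begin{proof}
Consider all pairs $(\ell,\pi)$ of a list of length less than $T$ and a
policy. There are at most $T|\Pi|^T\le(2|\Pi|)^T$ of them. For each pair we
have $Q_\ell\ge1/(\kappa+T-1)\ge1/(2\kappa^2)$, so $\hV(Q_\ell,\pi)$ is an
average of $N_1$ i.i.d.\ variables in $[0,2s\kappa^3]$ with mean
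$V(Q_\ell,\pi)$. Apply the last claim of Lemma~\ref{lem:tail} with
$b=2s\kappa^3$. Here $\lambda\le T\Lambda$, so $2b\lambda/N_1\le s$. Thus,
with probability at least $1-\delta/2$, all pairs satisfy
\[
  \tfrac12V(Q_\ell,\pi)-s\le\hV(Q_\ell,\pi)\le\tfrac32V(Q_\ell,\pi)+s.
\]
On this event, let $t$ be the index that Lemma~\ref{lem:harmonic} provides
for the algorithm's sequence. By the choices of $\pi_{\tau+1}$ and of $\tau$,
every $\pi\in\Pi$ satisfies
\[
  \tfrac12V(Q_\tau,\pi)-s
  \le\hV(Q_\tau,\pi)
  \le\hV(Q_\tau,\pi_{\tau+1})
  \le\hV(Q_t,\pi_{t+1})
  \le\tfrac32\cdot4s+s=7s. \qedhere
\]
\end{proof}

\paragraph{Low-variance reward estimation.}
A small proxy is all that the second phase needs.

\begin{lemma}\label{lem:phase2}
Let $Q$ be a fixed rule with $Q(x,y)\ge1/B$ for all $x,y$, and
$V(Q,\pi)\le v$ for all $\pi\in\Pi$. If
$N_2\ge(4\sigma B/\eps+16\sigma v/\eps^2)\Lambda$, then Phase~2 returns an
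$\eps$-optimal policy with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
For a round $(x,r,a)$ played with $Q$, let
$R_\pi=\sum_{y\in\pi(x)\cap a}r(y)/Q(x,y)\in[0,\sigma B]$. Since
$\Pr[y\in a\mid x,r]=Q(x,y)$, we have $\E R_\pi=r_\calD(\pi)$ and, by
Cauchy--Schwarz,
\[
  \E R_\pi^2
  \le\E\Bigg[\Bigg(\sum_{y\in\pi(x)}r(y)\Bigg)
  \Bigg(\sum_{y\in\pi(x)}\frac{r(y)\ind{y\in a}}{Q(x,y)^2}\Bigg)\Bigg]
  \le\sigma V(Q,\pi)\le\sigma v.
\]
Apply Lemma~\ref{lem:tail} to $\{R_\pi:\pi\in\Pi\}$ with
$1/\theta=\sigma B+4\sigma v/\eps$. Each of the two error terms is at most
$\eps/4$. So with probability at least $1-\delta/2$, we have
$|\bar R_\pi-r_\calD(\pi)|\le\eps/2$ for all $\pi$, and any maximizer of
$\bar R_\pi$ is $\eps$-optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on an outcome of Phase~1 for which the conclusion of
Lemma~\ref{lem:phase1} holds, and apply Lemma~\ref{lem:phase2} with
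$B=2\kappa^2$ and $v=16s$. The total failure probability is at most $\delta$.
The sample bound follows from $N_1=O(\kappa^5\Lambda)$ and
$2\sigma\kappa^2/\eps\le\kappa^4+\sigma^2/\eps^2\le\kappa^4+s\sigma/\eps^2$.
There are $T$ oracle calls in Phase~1 and one in Phase~2.
\end{proof}

\section{Conclusion and Open Problems}

The guarantee \eqref{eq:target} follows from one counting fact: in any
sequence of $\lceil(K/m)^2\rceil$ policies, some policy is already well
explored by its predecessors together with the uniform rule. One natural
question is not settled by this argument.

\paragraph{The lower-order term.}
Our term $\kappa^5$ is the product of $\kappa^3$, from the range of the
estimates, and $\kappa^2$, from the length of the lists. We do not know
whether an equally short argument can reach the term $\sigma\kappa/\eps$ of
\citet{erez2026} while using only an ERM oracle and keeping the leading term
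free of extra logarithms.

\appendix

\section{The Original Frank--Wolfe Algorithm}\label{app:fw}

The union bound over lists also shortens the analysis of Algorithm~1 of
\citet{erez2025}, which we now recall with their choice $\gamma=\frac12$. We
identify a policy with the point mass on it. For a distribution $p$ on $\Pi$,
let $P_p$ be the rule that follows either a policy drawn from $p$ or the
uniform rule, with equal probability. Thus
\[
  P_p(x,y)=\frac12\Pr_{\pi\sim p}[y\in\pi(x)]+\frac1{2\kappa}.
\]
After $N_1$ uniform rounds, the algorithm starts at an arbitrary policy
$p_1=\pi_0$. For $t=1,\dots,T$ it sets
\[
  \pi_t\in\argmax_{\pi\in\Pi}\hV(P_{p_t},\pi),\qquad
  p_{t+1}=(1-\eta_t)p_t+\eta_t\pi_t,\qquad \eta_t=\frac{2}{t+2}.
\]
It then runs Phase~2 with the rule $Q=P_{\hat p}$, where $\hat p=p_{T+1}$.

\begin{theorem}\label{thm:fw}
If $T\ge\kappa^4$, $N_1\ge4\kappa^2(T+2)\Lambda$ and
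$N_2\ge(8\sigma\kappa/\eps+600\,s\sigma/\eps^2)\Lambda$, then this algorithm
returns an $\eps$-optimal policy with probability at least $1-\delta$.
\end{theorem}

With suitable constants, the original choices $T=\Theta(\kappa^5)$ and
$N_1=\widetilde\Theta(K^9m^{-8}\Lambda)$ meet these conditions. Since
$2\sigma\kappa/\eps\le\kappa^2+s\sigma/\eps^2$, taking $T=\Theta(\kappa^5)$
and $N_1=\Theta(K^9m^{-8}\Lambda)$ gives \eqref{eq:target}.

\begin{proof}
For a function $w(x,y)$, let
$M[w]=\frac{\kappa}{N_1}\sum_i\sum_{y\in a_i}r_i(y)w(x_i,y)$, and let
$S=M[1]$. We first show that, for every sample,
\begin{equation}\label{eq:emp}
  \hV(P_{\hat p},\pi)\le7S\qquad\text{for all }\pi\in\Pi.
\end{equation}
This step is the usual Frank--Wolfe calculation \citep{jaggi2013}. With $q$
ranging over distributions on $\Pi$, put
\[
  h(p)=\max_q M[\ln P_q]-M[\ln P_p],\qquad g(p)=\max_q M[P_q/P_p-1].
\]
From $\ln u\le u-1$ and $P_q/P_p\le\kappa+1$ we get
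$0\le h(p)\le g(p)\le\kappa S$. Since $P_q$ is affine in $q$, the maximum
defining $g(p)$ is attained at any policy $\pi$ that maximizes
$\hV(P_p,\pi)$. For such a $\pi$ and $\eta\in[0,1]$, let
$p'=(1-\eta)p+\eta\pi$. We have $|P_{p'}-P_p|\le\eta/2$, and
$(\ln u)''\ge-4\kappa^2$ for $u\ge1/(2\kappa)$. Taylor's theorem therefore
gives
\begin{equation}\label{eq:step}
  h(p')\le h(p)-\eta\,g(p)+\tfrac12\eta^2\kappa^2S.
\end{equation}
Taking $\eta=\eta_t$ and using $g\ge h$, we obtain
\[
  (t+1)(t+2)\,h(p_{t+1})\le t(t+1)\,h(p_t)+2\kappa^2S.
\]
Summing over $t$ and using $h(p_1)\le\kappa^2S$ yields
$h(\hat p)\le2\kappa^2S/(T+2)\le2S/\kappa^2$. Now apply \eqref{eq:step} at
$p=\hat p$ with $\eta=\kappa^{-2}$. As $h(p')\ge0$, we get
$g(\hat p)\le\kappa^2h(\hat p)+S/2\le5S/2$. Finally,
$g(\hat p)\ge\frac12\hV(P_{\hat p},\pi)-S$ for every $\pi$, which proves
\eqref{eq:emp}.

The step sizes are fixed, so $\hat p$ is determined by the list
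$(\pi_0,\dots,\pi_T)$. Hence the pair $(\hat p,\pi)$ ranges over a fixed set
of at most $|\Pi|^{T+2}$ pairs. Apply the last claim of Lemma~\ref{lem:tail}
to the corresponding averages $\hV$ together with $S$, whose mean is at most
$s$. Here $b=2s\kappa^2$ and $\lambda\le(T+2)\Lambda$, so
$2b\lambda/N_1\le s$. With probability at least $1-\delta/2$ we thus have
$S\le5s/2$ and
\[
  V(P_{\hat p},\pi)\le2\hV(P_{\hat p},\pi)+2s\le14S+2s\le37s
  \qquad\text{for all }\pi\in\Pi.
\]
Lemma~\ref{lem:phase2} with $B=2\kappa$ and $v=37s$ completes the proof.
\end{proof}

\paragraph{The length of the second phase.}
\citet{erez2025} state $N_2=\Theta((\kappa/\eps+sm/\eps^2)\Lambda)$, without
the factor $\sigma$ in the first term. Their proof bounds $R_\pi$ by
$2\kappa$, which in general bounds only a single summand of $R_\pi$. As noted
above, the factor does not affect the total \eqref{eq:target}. The following
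example shows that their $N_2$ does need to be enlarged.

Let $m$ be large, and take $K=m^3$, $s=m$, $\eps=\frac12$ and
$\delta=m^{-40}$. There is one context, and there are two policies, given by
disjoint sets $A$ and $A'$. The algorithm starts at $\pi_0=A'$. The stated
parameters are $N_1=\widetilde\Theta(m^{19})$, $T=\Theta(m^{10})$ and
$N_2=\Theta(m^2\log m)$. Let $r$ be the indicator of $A'$ with probability
$1/N_1$, and otherwise the indicator of one fixed action $y_0\in A$. Then
$A'$ is not $\eps$-optimal.

With probability $\Omega(1)$, Phase~1 observes a reward at $y_0$ and contains
no round that rewards $A'$. Every oracle call in Phase~1 then returns $A$, so
$\hat p(A')=2/((T+1)(T+2))=\Theta(m^{-20})$. Given this, the first round of
Phase~2 both rewards and plays $A'$ with probability
$\widetilde\Omega(m^{-39})$. That round alone adds at least $m\kappa=m^3$ to
the score of $A'$, whereas the total score of $A$ is at most $4N_2<m^3$. So
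the algorithm returns $A'$ with probability
$\widetilde\Omega(m^{-39})>\delta$.

\end{document}
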